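# How Long Should DR-DAQP Wait? A Sharp Threshold for Active-Set Newton Steps in Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solver DR-DAQP for strongly monotone affine variational inequalities (AVIs) runs Douglas–Rachford splitting and tries a Newton step once the active set has been unchanged for $K$ iterations. We determine how large $K$ must be. Let $\tau$ be the time constant of the splitting, an explicit function of the data. If $K>\tau\ln 3$, the method converges linearly from every starting point and needs no safeguard. For every smaller constant in place of $\ln 3$, there are well-conditioned, nondegenerate problems with $m$ constraints on which it takes $2^{\Omega(m)}$ Newton steps. Each step improves the natural residual, yet the iterates stay at a constant distance from the solution. For quadratic programs, the same dichotomy holds with $\ln 2$. In particular, the published parameters can make DR-DAQP exponentially slower than the splitting it accelerates, even when the Hessian has condition number below 2.

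## I. Introduction

Strongly monotone AVIs describe equilibria of constrained linear-quadratic games, and game-theoretic controllers must solve them in real time. The solver DR-DAQP [1] does so with a Douglas–Rachford (DR) iteration whose subproblems are quadratic programs (QPs). When the active set of these QPs has not changed for $K$ iterations, it solves the KKT equations of that set. It moves to the resulting point if the natural residual there is smaller than at all points accepted before.

The analysis in [1] proves convergence by observing that there are finitely many active sets, so only finitely many Newton steps are accepted. This argument holds for every $K$ and gives no usable iteration bound. The window $K$ appears only as a means of saving QP solves [1, Remark 2], and the experiments use $K=5$.

In this paper, we ask how long an active set must persist before its Newton step can be trusted. The answer is a sharp threshold, which separates linear convergence from exponential worst-case behavior.

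### Related work on active-set Newton steps

Three lines of work are relevant. First, *two-phase methods* switch to a subspace solver when the active set stalls [5], [6], or alternate DR and Newton steps [7]. They control the second phase by a descent test or line search. Identification bounds [8], [9] say when the active set becomes correct, but depend on the unknown solution.

Second, the *undamped semismooth Newton method* can cycle [10], but converges globally if the nonsmooth term is small. Mangasarian [11] proved this for absolute value equations. Bello Cruz, Ferreira and Prudente [12] weakened his condition to a contraction factor below $1/3$, and Armijo, Bello-Cruz and Haeser [13] require $1/2$ for projection equations. These one-step sufficient conditions are the closest precedents for our upper bound. Its easier half adapts their argument to $K$ steps.

Third, *symmetric threshold networks* can simulate long computations [14]. Our lower bound borrows this idea. The new difficulties are to keep the active set fixed for almost the whole critical window, and to make the residual decrease at every Newton step.

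### Contributions

1. We show that $K>\tau\ln3$, or $K>\tau\ln2$ for symmetric problems, gives a global linear rate under any acceptance rule (Theorem 1).
2. We show that both constants are optimal. Below them, DR-DAQP with its own safeguard accepts $2^{(m-2)/8}$ Newton steps (Theorem 2). The counting argument of [1], which allows $2^m$, is thus tight up to the constant in the exponent.
3. We deduce an exponential separation between DR-DAQP with its published parameters and plain DR (Corollary 1).

## II. Problem Formulation

### A. Affine variational inequalities

Let $X=\{x\in\mathbb R^n: Ax\le b\}$ be nonempty, with $m$ constraints and normal cone $\mathcal N_X$. We seek $x^*$ with
$$0\in Hx^*+f+\mathcal N_X(x^*).\tag{1}$$
Write $H_s=(H+H^\top)/2$, $\mu=\lambda_{\min}(H_s)$ and $L=\|H\|$, where $\|\cdot\|$ is the Euclidean or spectral norm.

**Assumption 1.** $\mu>0$.

The solution then exists and is unique [2, Thm. 2.3.3]. The problem is *nondegenerate* if the constraints active at $x^*$ are linearly independent and have positive multipliers. The *Newton point* $x_{\mathcal A}$ of an active set $\mathcal A$ solves (1) with $X$ replaced by $\{x:A_{\mathcal A}x=b_{\mathcal A}\}$.

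### B. The DR-DAQP iteration

Fix $\rho>0$. The QP of [1] returns the point $y=Y(z)$ satisfying
$$0\in(\rho I+H_s)(y-z)+Hz+f+\mathcal N_X(y).\tag{2}$$
Let $\mathcal A(z)$ be the set of constraints active at $Y(z)$. The DR map [1], [3] is
$$D(z)=z+(\rho I+H)^{-1}(\rho I+\tfrac12H_s)(Y(z)-z).\tag{3}$$
The following is Algorithm 2 of [1] with the window of its Remark 2, run in exact arithmetic.

**Algorithm 1 (DR-DAQP with window $K\ge1$).** Set $\delta=\infty$. For $k=0,1,\dots$:

1. Set $\mathcal A_k\leftarrow\mathcal A(z_k)$.
2. If $k\ge K$ and $\mathcal A_{k-K}=\dots=\mathcal A_k$:
   - (a) Set $w\leftarrow x_{\mathcal A_k}$. Return $w$ if it is feasible and its multipliers are nonnegative.
   - (b) Set $\mathcal A_k\leftarrow\mathcal A(w)$.
   - (c) If $\|Y(w)-w\|<\delta$, accept the step: set $\delta\leftarrow\|Y(w)-w\|$ and $z_k\leftarrow w$.
3. Set $z_{k+1}\leftarrow D(z_k)$.

Below, $z_k$ denotes the value at the start of iteration $k$.

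## III. The Stabilization Threshold

### A. Long windows need no safeguard

Define
$$\tau=\frac{(\rho+L)^2}{\rho\mu},\qquad q=e^{-1/\tau},\qquad \gamma=\frac{\nu}{e^{K/\tau}-1},$$
where $\nu=1$ if $H$ is symmetric and $\nu=2$ otherwise. The first lemma is a version of the known linear convergence of DR [4]. All proofs are in the appendix.

**Lemma 1 (Contraction).** There is an inner-product norm $|\cdot|$, depending only on $H$ and $\rho$, in which $D$ is a $q$-contraction for every nonempty polyhedron $X$. The largest and smallest values of $|\zeta|/\|\zeta\|$ have ratio at most $1+L/\rho$.

**Lemma 2 (Quality of a stable active set).** If $\mathcal A(D^j(z))=\mathcal A$ for $j=0,\dots,K-1$, then $|x_{\mathcal A}-x^*|\le\gamma\,|z-x^*|$.

Thus a persistent active set may be wrong, but for large $K$ its Newton point is a good one.

**Theorem 1 (Linear convergence).** Suppose that $K>\tau\ln3$, or that $H$ is symmetric and $K>\tau\ln2$. Then $\gamma<1$, and under any acceptance rule in Step 2(c),
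$$\|z_k-x^*\|\le(1+L/\rho)\,\gamma^{k/K}\,\|z_0-x^*\|.$$

### B. Short windows can take exponential time

**Theorem 2 (Exponential lower bound).** For every $0<T<\ln3$ there is a constant $C$ such that, for every integer $d\ge C$, there are a nondegenerate AVI and a point $z_0$ with the following properties.

1. We have $m=16d+2$, $n=\Theta(d^3)$, $L/\mu\le C$ and $\|z_0-x^*\|\le C$. The AVI has rational entries of $O(d^2)$ bits.
2. For every $\rho\in[C,2^d]$, a range that contains $\|H\|_F$, and every $K\le T\tau$, Algorithm 1 accepts a Newton step at iterations $K,2K,\dots,4^dK$. Moreover, $\|z_k-x^*\|\ge1/C$ for all $k\le4^dK$.
3. If the safeguard is removed, so that every Newton step is accepted, the algorithm never terminates and $\|z_k-x^*\|\ge 1/C$ for all $k$.

If $T<\ln2$, then $H$ can be taken symmetric with $L/\mu<2$.

**Corollary 1 (Acceleration can be harmful).** Let $\rho=\|H\|_F$, as in [1], and fix any $K$. For large $d$, Algorithm 1 needs at least $4^d$ iterations on the symmetric instances of Theorem 2. It returns their exact solutions in $O(d^{7/2})$ iterations if it never accepts a Newton step, or if the window is raised to $\lceil2\tau\rceil$.

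**Remark 1 (Choice of the window).** For $\rho=\|H\|_F$ we have $\sqrt n\le\tau\le4\|H\|_F/\mu$. Hence $K\ge5\|H\|_F/\mu$ is always safe.

**Remark 2 (Scope).** Theorem 2 concerns the printed algorithm rather than its floating-point implementation. Its constants are large and its instances use exponentially small couplings, so it does not conflict with the experiments in [1].

## IV. Worst-Case Instances

The instances combine a *clock*, which alternates between two facets, with a *counter* driven by the clock. The parts are joined by *wires*. A Newton step crosses a wire at once, whereas a window of DR steps barely does.

Fix $T'\in(T,\ln3)$, with $T'<\ln2$ if $T<\ln2$.

### A. The clock

**Lemma 3.** There are a rational matrix $M$ with $M+M^\top=2I$ and a rational vector $a$ such that
$$\varphi(t):=a^\top(2e^{-tM}-I)M^{-1}a>0\quad\text{for }0\le t\le T'.$$
If $T'<\ln2$, one may take $M=a=1$.

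The clock has a vector variable $v$, a scalar variable $v_0$ and output $\xi=a^\top v$. For a small rational $\alpha>0$, its operator and constraints are
$$(Mv,\ v_0+1/\alpha),\qquad v_0\ge\alpha\xi,\qquad v_0\ge-\alpha\xi.$$
We call this feasible set the wedge, and $v_0=\pm\alpha\xi$ its facet $\pm$. Put $S=a^\top M^{-1}a>0$ and $\xi_0=S/(1+\alpha^2S)$. The Newton point of facet $\pm$ has
$$v=\mp\frac{M^{-1}a}{1+\alpha^2S},\qquad \xi=\mp\xi_0,\qquad v_0=-\alpha\xi_0.$$

**Lemma 4 (Isolated clock).** Let $c_0=\frac12\min_{[0,T']}\varphi$, let $\alpha$ be small and $\rho$ large, and start DR at the Newton point $z_0$ of one facet. For $0\le k\le T'\rho$, the point $Y(z_k)$ lies on the other facet with multiplier at least 1, and $|\xi|\ge c_0$ at both $z_k$ and $Y(z_k)$. Moreover, $\|Y(z_0)-z_0\|=O(\alpha+1/\rho)$ uniformly in $\alpha$ and $\rho$.

### B. The counter

Take digits $N_0,\dots,N_{d-1}\in\{0,\dots,4\}$, initially zero, with the update
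$$N_j^+=N_j-4[N_j=4]+[N_{j-1}=4].$$
Brackets denote indicators, and the last one equals 1 for $j=0$. The value $\sum_j4^jN_j$ increases by one unless $N_{d-1}=4$, which forces a value of at least $4^d$. It therefore equals $t$ after $t\le4^d$ updates.

For $i=(j,s)$ with $s\in\{1,\dots,4\}$, put $\sigma_i=[N_j<s]$ and $\omega_i=2^{j-d}$. Since $N_j=4-\sum_s\sigma_{(j,s)}$ and $[N_j=4]=1-\sigma_{(j,4)}$, we can write $s-\frac12-N_j^+=(W\sigma+\theta)_i$. Here $W$ and $\theta$ have bounded entries, and $W$ has at most five nonzeros per row. Thus
$$\sigma_i(t+1)=[(W\sigma(t)+\theta)_i>0],\qquad \tfrac12\le|(W\sigma(t)+\theta)_i|\le\tfrac72,\tag{4}$$
$$\Omega_t:=\sum_i\omega_i^2\sigma_i(t)=\Omega_0-t\,4^{-d}\qquad(t\le4^d).\tag{5}$$

Introduce $16d$ *gates* $p_{i\kappa\beta}\ge0$, with $\kappa,\beta\in\{\pm1\}$. The gates and the clock form the *core*, with operator
$$(Mv,\ v_0+1/\alpha,\ p)-\nabla U,\tag{6}$$
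$$U=\epsilon\sum_{i,\kappa,\beta}\Big[\beta\omega_i\frac{1+\kappa\xi/\xi_0}{2}+\sum_{i'}\frac{W_{ii'}}{2\omega_{i'}}\big(p_{i',-\kappa,+}-p_{i',-\kappa,-}\big)+\epsilon\theta_i\Big]p_{i\kappa\beta}.$$
The small number $\epsilon$ is defined next. The two families $\kappa=\pm1$ hold the count in turn. The twins $\beta=\pm1$ cancel the backward influence caused by the symmetry of $\nabla^2U$.

### C. The wires

Let $\ell=d^2$ and $\eta=2^{-\ell}$. Let $J$ be the $\ell\times\ell$ tridiagonal matrix with diagonal $5/4$ and off-diagonal $-1/8$, so that $I\preceq J\preceq\frac32I$. Put
$$g_0=(J^{-1})_{11}=(J^{-1})_{\ell\ell},\qquad g=(J^{-1})_{1\ell}=8^{1-\ell}/\det J,\qquad \epsilon=\eta^2g.$$
Then $48^{-\ell}\le\epsilon\le\eta^2$.

The quadratic part of $U$ is a sum of $\Theta(d)$ monomials $\epsilon\psi\,\xi'\xi''$, where each of $\xi',\xi''$ is either $\xi$ or a gate. For each monomial, add unconstrained variables $u\in\mathbb R^\ell$, and replace the term $-\epsilon\psi\xi'\xi''$ of $-U$ by
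$$\tfrac12u^\top Ju-\eta(u_1\xi'+\psi u_\ell\xi'')+\tfrac12\eta^2g_0(\xi'^2+\psi^2\xi''^2).\tag{7}$$
This defines $H$ and $f$. The minimum of (7) over $u$ is $-\epsilon\psi\xi'\xi''$. Hence, wherever the wire rows of $Hx+f$ vanish, its core rows equal (6). This happens at $x^*$ and at every Newton point.

We write $O^*(r)$ for a quantity bounded by $2^{O(d)}r$, uniformly in $\rho\le2^d$, $K$ and $t$. Note that $O^*(\eta)$ is eventually smaller than any given $2^{-O(d)}$.

Let $H^0=\operatorname{diag}(M,1,I,J,\dots,J)$. The matrix $H-H^0$ is symmetric with norm $O^*(\eta)$. Therefore
$$\mu=1+O^*(\eta),\qquad L\le\max\{\|M\|,\tfrac32\}+O^*(\eta).\tag{8}$$
We take $\alpha$ small, then the lower bound on $\rho$ large, and then $d$ large. By (8), $K\le T\tau$ then implies $K\le T'\rho$.

### D. The trajectory

Put $\kappa_t=(-1)^t$. Let the active set $\mathcal B_t$ consist of

- facet $-\kappa_t$ of the wedge,
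- the bounds of the gates $(i,\kappa_t,\beta)$ with $\sigma_i(t)=0$,
- the bounds of all gates $(i,-\kappa_t,-)$.

Let $w_t$ be its Newton point. The starting point is $z_0=w_0$.

**Lemma 5 (Newton steps count).** At $w_t$, the clock variables are within $O^*(\epsilon^2)$ of the isolated clock's Newton point. The quantities $h=\partial U/\partial p$ and $\chi_t=\kappa_t\,\partial U/\partial\xi$ satisfy
$$h_{i,\kappa_t,\beta}=\epsilon\beta\omega_i+O^*(\epsilon^2),\qquad h_{i,-\kappa_t,\beta}=\epsilon^2(W\sigma(t)+\theta)_i+O^*(\epsilon^3),$$
$$\chi_t=\epsilon^2\Omega_t/\xi_0+O^*(\epsilon^3).$$
In particular, $\mathcal B_{t+1}$ consists of facet $\kappa_t$ and the bounds of the gates with $h<0$.

**Lemma 6 (Active sets persist).** For all $t\ge0$ and $0\le k\le T'\rho$, we have $\mathcal A(D^k(w_t))=\mathcal B_{t+1}$, and $|\xi|\ge c_0/2$ at $D^k(w_t)$.

**Lemma 7 (The safeguard is passed).** The residual $\|Y(w_t)-w_t\|$ is strictly decreasing for $0\le t\le4^d$.

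## V. Conclusion

The stabilization window of DR-DAQP decides its worst-case complexity. Waiting more than $\ln3$ time constants, or $\ln2$ for QPs, makes the Newton steps safe without any merit function. For every smaller constant, the residual safeguard permits exponentially many steps that make no real progress. It remains open how the threshold moves from $\ln2$ to $\ln3$ as a bound on the asymmetry of $H$ is relaxed.

## VI. Appendix

Let $D_{\mathcal A}$ be the DR map of the affine set $\{x:A_{\mathcal A}x=b_{\mathcal A}\}$. Its fixed point is $x_{\mathcal A}$, and $D(z)=D_{\mathcal A}(z)$ whenever $\mathcal A(z)=\mathcal A$.

### Proof of Lemma 1

*Nonsymmetric $H$.* Put $P=\rho I+H_s/2$, $B=H-H_s/2$ and $|\zeta|=\|(P+B)\zeta\|_{P^{-1}}$, where $\|\zeta\|_P^2=\zeta^\top P\zeta$. Let $\zeta=z-z'$, $e=Y(z)-Y(z')$ and $\zeta_+=D(z)-D(z')$.

By (3), $(P+B)\zeta_+=Pe+B\zeta$. By (2) and the monotonicity of $\mathcal N_X$,
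$$e^\top\big(P(e-\zeta)+\tfrac12H_se+B\zeta\big)\le0.$$
Expanding both norms and using $2\zeta^\top B\zeta=\|\zeta\|_{H_s}^2$ gives
$$|\zeta|^2-|\zeta_+|^2\ge\|\zeta-e\|_P^2+\|e\|_{H_s}^2+\|\zeta\|_{H_s}^2\ge\mu\,\frac{2\rho'+\mu}{\rho'+\mu}\,\|\zeta\|^2,$$
where $\rho'=\rho+\mu/2$ and the last step minimizes over $e$.

Now $\rho\|\zeta\|^2\le|\zeta|^2\le(\rho+L)^2\|\zeta\|^2/\rho'$, which gives the norm ratio. Since $\rho'(2\rho'+\mu)/(\rho'+\mu)\ge2\rho$, we also obtain $|\zeta_+|^2\le(1-2/\tau)|\zeta|^2\le q^2|\zeta|^2$.

*Symmetric $H$.* Put $\tilde H=\rho I+H$ and $\Theta=\tilde H^{-1}(\rho I+H/2)$, and use the inner product $\langle\zeta,\zeta'\rangle=\zeta^\top\Theta^{-1}\zeta'$. The norm ratio follows from $\frac{\rho}{\rho+L}I\preceq\Theta\preceq I$.

On an affine set whose directions have basis matrix $Z$, the linear part of $Y$ is $E=\rho Z(Z^\top\tilde HZ)^{-1}Z^\top$, and $0\preceq E\preceq\rho\tilde H^{-1}$. The linear part $G$ of $D_{\mathcal A}$ therefore satisfies
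$$0\preceq\Theta^{-1}G=\Theta^{-1}-I+E\preceq\Theta^{-1}-H\tilde H^{-1}\preceq q\,\Theta^{-1}.$$
The last inequality holds because every eigenvalue $\lambda$ of $H$ has $\lambda(\rho+\lambda/2)/(\rho+\lambda)^2\ge1/\tau\ge1-q$. So $G$ is self-adjoint for $\langle\cdot,\cdot\rangle$, with spectrum in $[0,q]$.

As $D$ is continuous and piecewise affine, $D(z)-D(z')=\bar G(z-z')$ for an average $\bar G$ of such matrices. Hence
$$|D(z)-D(z')|^2\le q\,\langle D(z)-D(z'),\,z-z'\rangle,\tag{9}$$
which implies contraction. ∎

### Proof of Lemma 2

Translate so that $x^*=0$. Put $w=x_{\mathcal A}$, $s=q^K$ and $z_j=D^j(z)$. Then $z_j=D_{\mathcal A}^j(z)$ for $j\le K$. Both maps are contractions, so
$$|w|\le|w-z_K|+|z_K|\le s|w-z|+s|z|\le s|w|+2s|z|.$$
This proves the claim for $\nu=2$.

Now let $H$ be symmetric. By (9), $\langle z_K,z_K-qz_{K-1}\rangle\le0$. Use an orthonormal eigenbasis of the linear part of $D_{\mathcal A}$. Consider one coordinate, with eigenvalue $\lambda\in[0,q]$, and write $\mathsf w,\mathsf z$ for the components of $w,z$. The component of $z_j$ is $\mathsf w+\lambda^j(\mathsf z-\mathsf w)$. Put
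$$r=\lambda^K,\qquad c=\frac{\lambda^{K-1}(q-\lambda)}{1-q},\qquad a_1=\frac r{1-r},\qquad a_2=\frac c{1+c}.$$
This coordinate contributes to $2\langle z_K,z_K-qz_{K-1}\rangle/(1-q)$ the amount
$$2(1-r)(1+c)(\mathsf w+a_1\mathsf z)(\mathsf w-a_2\mathsf z)\ge(1-r)(1+c)\big(\mathsf w^2-(a_1^2+a_2^2)\mathsf z^2\big).$$
Indeed, the difference is $(1-r)(1+c)(\mathsf w+(a_1-a_2)\mathsf z)^2$.

The coefficient of $\mathsf w^2$ is at least $1-s$. The coefficient of $-\mathsf z^2$ is
$$\frac{(1+c)r^2}{1-r}+\frac{(1-r)c^2}{1+c},$$
which increases with $c$. From $K\lambda^{K-1}(q-\lambda)\le s-r$ and $1-s\le K(1-q)$, we get $c\le(s-r)/(1-s)$. At this value the coefficient equals $(r^2+(s-r)^2)/(1-s)\le s^2/(1-s)$.

Summing over the coordinates gives $(1-s)|w|^2\le s^2|z|^2/(1-s)$, which is the claim for $\nu=1$. ∎

### Proof of Theorem 1

We show by induction that $|z_k-x^*|\le\gamma^{k/K}|z_0-x^*|$. Since $q\le\gamma^{1/K}$, Lemma 1 handles iterations without an accepted step. Suppose that $x_{\mathcal A}$ is accepted at iteration $k$.

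If the test in Step 2 also succeeded at some $j$ with $k-K<j<k$, the trial set at $j$ was $\mathcal A_{j-1}=\mathcal A$. Step 2(b) then stored $\mathcal A_j=\mathcal A(x_{\mathcal A})$, and this equals $\mathcal A$ by the test at $k$. So $x_{\mathcal A}$ is a fixed point of $D$, and $z_{k+1}=x^*$.

Otherwise, $z_{k-K+1},\dots,z_k$ are consecutive DR iterates with active set $\mathcal A$. Lemmas 1 and 2 give $|z_{k+1}-x^*|\le\gamma|z_{k-K+1}-x^*|$, which completes the induction. The norm ratio in Lemma 1 yields the stated bound. ∎

### Proof of Lemma 3

For $M=a=1$ we have $\varphi(t)=2e^{-t}-1$. In general,
$$\varphi(t)=\int_0^\infty a^\top e^{-sM}a\,ds-2\int_0^ta^\top e^{-sM}a\,ds.$$
Choose $T_1\in(T',\ln3)$. Let $M$ be block diagonal, with one block equal to 1 and $2\times2$ blocks with diagonal 1 and off-diagonal entries $\pm2\pi j/T_1$, for $j=1,\dots,N$. Choose $a$ so that $a^\top e^{-sM}a=e^{-s}F_N(s)$, where
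$$F_N(s)=1+2\sum_{j=1}^N\Big(1-\frac j{N+1}\Big)\cos\frac{2\pi js}{T_1}\ge0$$
is the Fejér kernel. Then $\varphi$ is nonincreasing.

As $N\to\infty$, the kernel concentrates mass $T_1$ at each multiple of $T_1$. Half of the mass at 0 lies in $s\ge0$. Hence
$$\varphi(T')\to T_1\Big(\frac1{e^{T_1}-1}-\frac12\Big)>0.$$
Fix a large $N$, and perturb $a$ and the skew part of $M$ to rational values. ∎

### Proof of Lemma 4

By symmetry, start at the Newton point of facet $-$. Let $w$ be the Newton point of facet $+$, let $\Pi$ be the orthogonal projector onto its hyperplane, and put $H_c=\operatorname{diag}(M,1)$. We run DR on this hyperplane, with subproblem solutions $y_k$, and verify that they also solve (2) on the wedge. All constants are independent of $\alpha\le1$ and $\rho$.

Put $\zeta_k=z_k-w$, which is $O(1)$ by Lemma 1. Equations (2) and (3) give
$$y_k-w=\Pi\Big(I-\frac{H_c}{\rho+1}\Big)\zeta_k,\qquad z_{k+1}=y_k+O(1/\rho)\,\|y_k-z_k\|.$$
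For $k\ge1$, it follows that $(I-\Pi)\zeta_k$ and $y_k-z_k$ are $O(1/\rho)$, and then that
$$\Pi\zeta_{k+1}=(I-\Pi H_c\Pi/\rho)\Pi\zeta_k+O(\rho^{-2}).$$
Also $\Pi\zeta_1=\Pi\zeta_0+O(1/\rho)$. Thus, for $k\le T'\rho$,
$$y_k=w+e^{-k\Pi H_c\Pi/\rho}\,\Pi\zeta_0+O(1/\rho).$$
Up to $O(\alpha)$, we have $\Pi=\operatorname{diag}(I,0)$, $w=(-M^{-1}a,0)$ and $\zeta_0=(2M^{-1}a,0)$. Consequently,
$$\xi(y_k)=\varphi(k/\rho)+O(\alpha+1/\rho),\qquad \|y_0-z_0\|=O(\alpha+1/\rho).$$
This gives the bounds on $\xi$ and shows that the other constraint is strictly satisfied.

The multiplier is $(\rho+1)v_0(y_k-z_k)+v_0(z_k)+1/\alpha$. Its first term is $O(1)$ for $k\ge1$, and it is positive for $k=0$ because $v_0(y_0)>0>v_0(z_0)$. So the multiplier is at least $1/\alpha-O(1)\ge1$. ∎

### Proof of Lemma 5

Differentiation gives
$$\begin{aligned}h_{i\kappa\beta}={}&\epsilon\beta\omega_i\frac{1+\kappa\xi/\xi_0}2+\epsilon\sum_{i'}\frac{W_{ii'}}{2\omega_{i'}}(p_{i',-\kappa,+}-p_{i',-\kappa,-})\\&+\frac{\epsilon\beta}{2\omega_i}\sum_{i'}W_{i'i}(p_{i',-\kappa,+}+p_{i',-\kappa,-})+\epsilon^2\theta_i\end{aligned}\tag{10}$$
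and $\partial U/\partial\xi=\frac\epsilon{2\xi_0}\sum\kappa\beta\omega_ip_{i\kappa\beta}$.

The core equations for $w_t$ are an $O^*(\epsilon)$ perturbation of the strongly monotone equations with $U=0$. Their solution is therefore bounded, and $h=O^*(\epsilon)$. A gate equals 0 if its bound is in $\mathcal B_t$, and equals $h$ otherwise. Thus $p=O^*(\epsilon)$ and $\partial U/\partial\xi=O^*(\epsilon^2)$. This proves the claim about the clock, and in particular $\xi=\kappa_t\xi_0+O^*(\epsilon^2)$.

For $\kappa=\kappa_t$, (10) gives the first estimate, and hence
$$p_{i,\kappa_t,\beta}=\epsilon\beta\omega_i\sigma_i(t)+O^*(\epsilon^2).$$
For $\kappa=-\kappa_t$, the first and third terms of (10) are then $O^*(\epsilon^3)$, and the second is $\epsilon^2(W\sigma(t))_i+O^*(\epsilon^3)$. Substituting the gate values into $\partial U/\partial\xi$ gives $\chi_t$. The last claim follows from (4). ∎

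### Proof of Lemma 6

We use exponential weights, as in the Combes–Thomas estimate [15]. Let the diagonal matrix $\Delta$ equal 1 on the clock, $\epsilon$ on the gates of family $\kappa_t$, and $\epsilon^2$ on the other gates. Along each wire, interpolate geometrically from the weight of $\xi'$ at $u_1$ to the weight of $\xi''$ at $u_\ell$. Adjacent weights differ by a factor of at most $\epsilon^{-2/(\ell-1)}\le48^4$.

Subtract the wire part of $w_t$ from all points and multiply by $\Delta^{-1}$. The set $X$ is a product of a wedge, half-lines and lines, so neither $X$ nor its normal cones change. In these coordinates, DR from $w_t$ reads
$$\begin{aligned}0&\in(\rho I+Q)(y_k-z_k)+\hat H(z_k-z_0)+\phi+\mathcal N_X(y_k),\\ z_{k+1}&=y_k+(\rho I+\hat H)^{-1}(Q/2-\hat H)(y_k-z_k),\end{aligned}\tag{11}$$
where $\hat H=\Delta^{-1}H\Delta$, $Q=\Delta^{-1}H_s\Delta$ and $\phi=\Delta^{-1}(Hw_t+f)$.

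Define a reference iteration $(z_k',y_k')$ by replacing $H$ with $H^0$, and the clock components of $z_0$ and $\phi$ with those of the isolated clock. All four scaled matrices have norm $O(1)$. The nonzero entries of $H-H^0$ join coordinates of equal weight. With Lemma 5, this shows that the data of the two iterations differ by $O^*(\eta)$.

The reference iteration decouples. The wires stay at zero and the clock obeys Lemma 4. A gate has a scaled value $\hat h$ of $h$ with $2^{-d-1}\le|\hat h|\le4$. It starts at 0 or $\hat h$ and follows
$$y=\max\Big\{0,\frac{\rho z+\hat h}{\rho+1}\Big\},\qquad z^+=z+\frac{\rho+1/2}{\rho+1}(y-z).$$
So it stays between 0 and $\hat h$. If $\hat h>0$, its slack is at least $\hat h/(\rho+1)$. If $\hat h<0$, its multiplier is at least $|\hat h|$. Hence the reference iterates are $O^*(1)$ and have active set $\mathcal B_{t+1}$. The slacks outside this set and the multipliers inside it are at least $2^{-O(d)}$.

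Put $\zeta_k=z_k-z_k'$ and $e_k=y_k-y_k'$. Monotonicity of $\mathcal N_X$ gives
$$e_k^\top\big[(\rho I+Q)(e_k-\zeta_k)+\hat H\zeta_k+O^*(\eta)\big]\le0.$$
Together with the second line of (11), this yields
$$\|e_k\|,\ \|\zeta_{k+1}\|\le(1+O(1/\rho))\|\zeta_k\|+O^*(\eta).$$
Since $k\le T'\rho\le2^{O(d)}$, both $\zeta_k$ and $e_k$ are $O^*(\eta)$. So is the difference of the normal vectors in (11).

The rows of $A$ are linearly independent with $\|(AA^\top)^{-1}\|=O(1)$. The slacks and multipliers therefore differ from the reference values by $O^*(\eta)$. The positive ones remain positive, which proves the lemma. ∎

### Proof of Lemma 7

The residual $r=Y(w_t)-w_t$ solves
$$0\in(\rho I+H_s)r+Hw_t+f+\mathcal N_X(w_t+r).$$
Obtain $H_s^1$ from $H_s$ by removing the part of $H-H^0$ that lies in gate rows or columns. Let $r^1$ solve the same inclusion with $H_s^1$ in place of $H_s$.

*Comparison of $r$ and $r^1$.* The case $k=0$ of the preceding proof applies to both matrices. So $\Delta^{-1}r$ and $\Delta^{-1}r^1$ are within $O^*(\eta)$ of $y_0'-z_0'$, and both are $O^*(1)$. The normal cone is monotone on each factor of $X$, and $\Delta$ is constant on each factor. Hence
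$$(r-r^1)^\top\Delta^2\big[(\rho I+H_s)(r-r^1)+(H_s-H_s^1)r^1\big]\le0.$$
We have $\|\Delta H_s\Delta^{-1}\|=O(1)$. Also $\|\Delta(H_s-H_s^1)\Delta\|=O^*(\eta\epsilon^2)$, since the removed entries join coordinates of weight at most $\epsilon$. Thus $\Delta(r-r^1)=O^*(\eta\epsilon^2)$, and
$$\|r\|^2-\|r^1\|^2=\big(\Delta^{-1}(r+r^1)\big)^\top\Delta(r-r^1)=O^*(\eta\epsilon^2).\tag{12}$$

The problem for $r^1$ splits into single gates, the clock with its wires, and the remaining wires, on which $r^1=0$.

*Gates.* A gate has $r^1=\max\{0,(\rho p+h)/(\rho+1)\}-p$. Family $-\kappa_t$ contributes $O^*(\epsilon^4)$ to $\|r^1\|^2$. In family $\kappa_t$, the twins with index $i$ contribute $\epsilon^2\omega_i^2$ if $\sigma_i(t)=1$, and $\epsilon^2\omega_i^2/(\rho+1)^2$ otherwise, up to $O^*(\epsilon^3)$. The total is
$$\epsilon^2\Big[\Omega_t+\frac{\Omega_0-\Omega_t}{(\rho+1)^2}\Big]+O^*(\epsilon^3).$$
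By (5), it decreases by at least $\frac34\epsilon^24^{-d}-O^*(\epsilon^3)$ from $t$ to $t+1$.

*Clock.* This subproblem is determined by the facet in $\mathcal B_t$ and by $\partial U/\partial\xi$. The reflection $(v,v_0,u)\mapsto(-v,v_0,-u)$ preserves its matrix, exchanges the facets and reverses the sign of $\partial U/\partial\xi$. Its residual norm is therefore $R(\chi_t)$, for a function $R$ independent of $t$.

The function $R$ is Lipschitz, uniformly in $\alpha$, $\rho$ and $d$. Indeed, a change of $\chi$ moves the clock's Newton point by at most $\|a\|$ times as much, and the QP is a projection in a metric of condition number at most 2. By Lemma 4 and the comparison with $y_0'-z_0'$,
$$R(\chi_t)=O(\alpha+1/\rho)+O^*(\eta).$$
Lemma 5 gives $|\chi_{t+1}-\chi_t|=\epsilon^24^{-d}/\xi_0+O^*(\epsilon^3)$, and $1/\xi_0$ is bounded uniformly in $\alpha\le1$. For small $\alpha$ and large $\rho$ and $d$, we conclude that
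$$|R(\chi_{t+1})^2-R(\chi_t)^2|\le\tfrac14\epsilon^24^{-d}.$$

With (12), $\|r\|^2$ decreases by at least $\frac12\epsilon^24^{-d}-O^*(\eta\epsilon^2)>0$. ∎

### Proof of Theorem 2

The dimensions and bit sizes follow from the construction, and the bounds on $L/\mu$ follow from (8). If $M=1$, then $H$ is symmetric.

For $U=0$, the core problem has solution 0, and both wedge multipliers equal $1/(2\alpha)$. The core part of $x^*$ is therefore $O^*(\epsilon)$, and both wedge multipliers remain positive. Hence $\xi(x^*)=0$, and (10) gives
$$h_{i\kappa\beta}=\epsilon\beta\omega_i/2+O^*(\epsilon^2)\ne0.$$
Each gate thus has a positive slack or a positive multiplier, so the problem is nondegenerate. The wire parts of $x^*$ and $w_0$ are $O^*(\eta)$, so $\|z_0-x^*\|=O(1)$.

By Lemma 6, $\mathcal A_0=\dots=\mathcal A_K=\mathcal B_1$, so $w_1$ is tried at iteration $K$. It is infeasible because $v_0<0$, and it is accepted because $\delta=\infty$.

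Suppose that $w_t$ is accepted at iteration $tK$. By Lemma 6, the stored sets $\mathcal A_{tK},\dots,\mathcal A_{(t+1)K}$ equal $\mathcal B_{t+1}$ when the next test succeeds. That test cannot succeed before iteration $(t+1)K$, because the window still contains $\mathcal A_{tK-1}=\mathcal B_t\ne\mathcal B_{t+1}$. At iteration $(t+1)K$, the infeasible point $w_{t+1}$ is tried. By Lemma 7, it is accepted if $t<4^d$. Without the safeguard, it is accepted for every $t$.

All these iterates have $|\xi|\ge c_0/2$, so their distance from $x^*$ is at least $c_0/(2\|a\|)$. ∎

### Proof of Corollary 1

Here $\tau=\Theta(d^{3/2})$, so a fixed $K$ eventually satisfies $K\le\tau/2$. Theorem 2 with $T=1/2$ gives the lower bound.

At $x^*$, all positive slacks and multipliers are at least $2^{-O(d^2)}$. The solution and multipliers of (2) are Lipschitz in $z$ with constant $2^{O(d)}$. Hence $\mathcal A(z)=\mathcal A(x^*)$ in a ball of radius $2^{-O(d^2)}$ around $x^*$.

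For the two variants, Lemma 1 and Theorem 1, respectively, show that the iterates stay in this ball after $O(\tau d^2)$ iterations. The test in Step 2 then succeeds within one more window, and the algorithm returns $x^*$. ∎
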